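\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{intuition}{Intuition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\e}{\epsilon}

\title{Occam's Razor and Common Learning of Narratives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Several agents learn from private samples. In a regular model with a continuum of parameters, contagion of higher-order beliefs keeps them from commonly learning anything. We show that the Bayesian selection of simple narratives can stop this contagion, and we determine what is then commonly learned. We consider any correctly specified finite family of analytic models, with conditionally independent samples from one finite-outcome or Gaussian experiment. An event is commonly learned by every finite group, at all relative sample sizes, if and only if it holds almost everywhere on a \textit{self-selecting} set containing the truth. This is a closed set of distributions that one agent learns uniformly over its points. There are only finitely many such sets, they are the same for all continuous positive prior densities, and at their boundaries the explanations inside must be simpler than those outside. For two agents with equal samples, we prove a similar necessary condition, and the same characterization when the fundamental is scalar. We also solve the scalar Gaussian investment game in the large-sample limit. Global-game uniqueness can fail on an interval of fundamentals, robustly to changes in the model and the prior.
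\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation and Overview}

We consider a group of Bayesian agents who share a parametric model and collect data privately. Each of them eventually learns the distribution of the data, which we call the \textit{fundamental}. To coordinate, they need more. Each must be confident that the others have reached the same conclusion, that the others are confident of this, and so on. An event is \textit{commonly learned} if it becomes approximate common knowledge as the samples grow.

Two benchmarks give opposite answers to the question of what is commonly learned. With finitely many parameters, the agents commonly learn the fundamental \citep{cems}. With a continuum of parameters and a regular model, an agent always thinks that another agent's estimate may be slightly lower than hers, and slightly higher too. Iterating this doubt leads to every fundamental, so nothing is commonly learned. This contagion is what selects a unique equilibrium in global games \citep{cvd}.

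Many models fit neither benchmark, because they have a continuum of parameters and several ways to explain the same data. \citet{jin} calls these explanations \textit{narratives} and shows that a single agent adopts those with the smallest local learning coefficient. This form of Occam's razor operates at exceptional fundamentals, so one might expect it to be irrelevant at a typical truth. In a group it is not. A chain of higher-order beliefs that starts at a typical truth may have to pass through an exceptional fundamental, and there the razor can break the chain. An agent whose data lie just outside the range of a simple narrative keeps the narrative and concludes that her own sample was unlucky. She then expects the others' data to lie closer to that range than hers.

We develop this idea for any correctly specified finite family of analytic models with compact convex parameter sets. The agents draw conditionally independent samples from the same experiment, which has finitely many outcomes or is Gaussian. Call a closed set of fundamentals \textit{self-selecting} if one agent learns that the truth lies in the set, uniformly over the truths in the set.

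Theorem \ref{main1} says that there are only finitely many self-selecting sets and that they do not depend on the prior density. An event is commonly learned by every finite group, at all relative sample sizes, if and only if it holds almost everywhere on the smallest self-selecting set containing the truth. Thus unlimited private data make only finitely many distinctions common knowledge, and the model determines which ones.

Theorem \ref{main2} ties these sets to Occam's razor. At each point of a self-selecting set, the explanations inside the set must be simpler than those outside, and a uniform version of this condition is sufficient. Theorem \ref{main3} proves a similar necessary condition, in every dimension, for just two agents with equal samples. When the fundamental is scalar, the two notions of common learning coincide and the answer is an interval that can be read off the learning coefficients (Corollary \ref{scalar}). In higher dimensions we do not have an exact characterization for two agents with equal samples.

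Theorem \ref{main4} turns to behavior. In the two-player investment game with a scalar Gaussian signal, it computes the limits of the extremal equilibria for every analytic model whose fundamentals form an interval, apart from knife-edge payoffs. It also says exactly which of these models give a unique prediction for all payoffs. A one-parameter model with a uniform prior can sustain the risk-dominated action on a whole interval of fundamentals, and small changes to the model do not remove this.

We apply the results to agents who compare regular models of different dimensions. That the truth needs at most $k$ parameters is commonly learned whenever it is so. If the models are nested, the simplest one is never commonly refuted, even when every agent rejects it. We also show that, beyond the scalar case, learning coefficients alone do not determine what is commonly learned.

\subsection{Related Literature}

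\paragraph{Common learning.}
We use the common $q$-belief of \citet{ms1989}. \citet{cems} prove that individual learning implies common learning when parameters and signals are finite, and they allow the agents' signals to be correlated. The easy direction of Theorem \ref{main1} is their argument for independent signals. \citet{cripps} treats agents who cannot individually identify the state, \citet{fii} study the speed of common learning, and \citet{rtz} study common learning on networks. \citet{liang} considers players who interpret common data differently. Our subject is a continuum of parameters that need not be identified. We know of no earlier characterization of common learning in such models.

\paragraph{Global games.}
The contagion argument goes back to \citet{rubinstein} and \citet{cvd}, and Lemma \ref{contagion} is a version of it. The uniqueness theorems of \citet{cvd} and \citet{fmp} assume that the fundamental has a continuous prior density. Multiplicity is known to return when prior information is precise relative to private information \citep{hellwig,ms2003}. \citet{msy} trace uniqueness to uniform rank beliefs, and \citet{my} study rank beliefs under fat-tailed shocks. The proof of Theorem \ref{main4} uses rank beliefs in the same way. What is new is the source of their nonuniformity. Our prior is fixed and can be smooth in the parameters, and the map from parameters to fundamentals creates the singularities.

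\paragraph{Singular learning theory.}
The Bayesian penalty on complexity was computed by \citet{schwarz} for regular models and by \citet{watanabe} for singular ones. \citet{jin} uses it to refine the beliefs and actions of one agent and lists games with several players as an open direction. We take from that paper the notions of narrative and near-explanation. We need the volumes of near-explanations at all fundamentals and scales at once, and we control them with the integration theorem of \citet{clr} and o-minimal geometry.

\section{Model}

\subsection{Private Learning}

The agents share a parameter space $\Theta$, a map $F:\Theta\to\R^n$, and a prior $\mu_0\in\Delta(\Theta)$. We call $x=F(\theta)$ the \textit{fundamental}. Let $X:=F(\Theta)$, and let $\nu$ be the distribution of $F(\theta)$ under $\mu_0$. We maintain two assumptions.

\begin{assumption}\label{a1}\leavevmode
\begin{enumerate}[(i)]
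\item (Parameters) $\Theta$ is the disjoint union of finitely many compact, convex, subanalytic sets $\Theta_j\subseteq\R^{d_j}$ with nonempty interior. If $d_j=0$, then $\Theta_j$ is a point, with Lebesgue measure one.
\item (Analyticity) $F$ is real analytic on a neighborhood of each $\Theta_j$.
\item (Prior) $\mu_0$ has a continuous, strictly positive density on each $\Theta_j$.
\item (Outcomes) Either there are $n$ outcomes and $F(\theta)$ is a strictly positive vector of their probabilities, or an outcome is drawn from $N(F(\theta),I_n)$.
\end{enumerate}
\end{assumption}

Balls and polytopes satisfy (i). Each $\Theta_j$ is one model, so we cover a single model, finitely many parameters, and competing models of different dimensions. The map $F$ need not be injective or have full rank.

\begin{assumption}\label{a2}
Agent $i\in\{1,\dots,I\}$ privately observes $t_i$ outcomes. Given $\theta$, all outcomes are independent. The model, the prior, and the sample sizes are common knowledge. The true fundamental $x^*$ lies in $X$.
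\end{assumption}

An agent's sample is summarized by its mean $z$, which is the vector of frequencies when outcomes are finite. We write $P^t_x$ and $\E^t_x$ for the distribution of $z$, and its expectation operator, at sample size $t$ and fundamental $x$. The agent's posteriors over parameters and fundamentals are
\[
\mu_{t,z}(d\theta)\propto e^{-t\ell(z,F(\theta))}\mu_0(d\theta),\qquad \nu_{t,z}(dx)\propto e^{-t\ell(z,x)}\nu(dx),
\]
where $\ell(z,x)=D_{KL}(z\|x)$ with finite outcomes and $\ell(z,x)=|z-x|^2/2$ with Gaussian outcomes.

\subsection{Common Belief}

An \textit{event} is a Borel set $N\subseteq\Theta$. A profile $(E_1,\dots,E_I)$ of Borel sets of sample means is \textbf{$q$-evident for $N$} if, for every $i$ and every $z\in E_i$,
\begin{equation}\label{eq:evident}
\mu_{t_i,z}(N)\geq q\qquad\text{and}\qquad \int_X\prod_{k\neq i}P^{t_k}_x(E_k)\,\nu_{t_i,z}(dx)\geq q.
\end{equation}
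As in \citet{ms1989}, $N$ is common $q$-belief when the agents' sample means lie in such a profile.

\begin{defn}[Common learning]
An event $N$ is \textbf{commonly learned} at $x^*$ if, for every $I\geq 2$ and $q<1$, there is $T$ such that, whenever $\min_it_i\geq T$, some profile that is $q$-evident for $N$ satisfies $\prod_iP^{t_i}_{x^*}(E_i)\geq q$. It is \textbf{pairwise learned} at $x^*$ if this holds for $I=2$ and $t_1=t_2$.
\end{defn}

Pairwise learning is the notion of \citet{cems}. Common learning asks for the same conclusion in any group whose members all have enough data, however unequally the data are distributed. With finitely many parameters the two notions agree.

\subsection{Learning Coefficient}

Let $B(x,r)$ be the closed ball in $\R^n$, and let
\[
V(x,r):=\sum_j\Leb\{\theta\in\Theta_j:F(\theta)\in B(x,r)\}.
\]
The KL divergence between two fundamentals is comparable to their squared distance. So $V(x,r)$ measures the \textit{near-explanations} of $x$ at a tolerance of order $r^2$. It is comparable to $\nu(B(x,r))$. For each $x\in X$, as $r\downarrow0$,
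\begin{equation}\label{eq:llc}
V(x,r)\sim c(x)\,r^{2\lambda(x)}|\log r|^{m(x)-1}
\end{equation}
for some $c(x)>0$, $\lambda(x)\geq0$, and integer $m(x)\geq1$ (Appendix \ref{app:prelim}). The \textit{learning coefficient} $\lambda(x)$ is the smallest local learning coefficient among the narratives that explain $x$, and $m(x)$ is its \textit{multiplicity}. The same expansion holds for the explanations in any subanalytic subset of $\Theta$, unless their volume is zero for small $r$. We say that one family of explanations is \textbf{simpler} than another at $x$ if the ratio of the second volume to the first tends to zero. For subanalytic families, this means a smaller learning coefficient, or the same coefficient and a larger multiplicity.

\begin{example}[A nonmonotone return]\label{ex1}
Investors observe Gaussian returns on a technology. The mean return depends on an unknown design parameter $\theta\in[-3,3]$ through $F(\theta)=\theta^3-3\theta$, so $X=[-18,18]$. The prior is uniform. Returns in $(-2,2)$ have three explanations, and returns outside $[-2,2]$ have one. All of these explanations have learning coefficient $1/2$.

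Since $F(\theta)+2=(\theta-1)^2(\theta+2)$, the return $-2$ has two narratives. Parameters near $\theta=-2$ produce returns on both sides of $-2$ and have learning coefficient $1/2$. Parameters near $\theta=1$ produce only returns of at least $-2$ and have learning coefficient $1/4$. The return $2$ is symmetric. For a single investor, Occam's razor selects among narratives only at these two returns.
\end{example}

\section{Narratives and Common Learning}

\subsection{Self-Selecting Sets}

\begin{defn}[Self-selecting set]
A closed set $S\subseteq X$ is \textbf{self-selecting} if
\[
\lim_{t\to\infty}\ \sup_{x\in S}\ \E^t_x\big[\nu_{t,z}(X\setminus S)\big]=0.
\]
The \textbf{common concentration set} $\CC(x)$ is the intersection of all self-selecting sets that contain $x$.
\end{defn}

The definition involves one agent and only her first-order beliefs. The set $X$ is always self-selecting. For other sets, the requirement has force at the boundary, where sampling error can push the agent's data out of the set.

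\begin{theorem}[Common learning]\label{main1}
Under Assumptions \ref{a1} and \ref{a2}:
\begin{enumerate}[(a)]
\item There are finitely many self-selecting sets. They are closed under unions and intersections, and they are the same for every prior satisfying Assumption \ref{a1}(iii). In particular, each $\CC(x)$ is self-selecting.
\item An event $N$ is commonly learned at $x^*$ if and only if $\mu_0\big(F^{-1}(\CC(x^*))\setminus N\big)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main1}.
\end{proof}

With finitely many parameters, every set is self-selecting and $\CC(x^*)=\{x^*\}$. With one regular model, $\CC(x^*)=X$ (Proposition \ref{competing}). The theorem covers these benchmarks and all analytic models between them.

\begin{proof}[Proof sketch]
We partition $X$ into finitely many connected cells along which no point is overshadowed by its neighbors at small scales. Contagion between two agents with very large samples covers a cell as soon as it touches it. So only finitely many sets can arise as the closure $S$ of the region that their higher-order beliefs reach. These two agents consider every fundamental in $S$ possible at some order, and they must be confident that the rest of the group is confident in $S$. An agent with a much smaller sample must therefore believe $S$ at every truth in $S$, including the truths on its boundary.
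\end{proof}

\subsection{Occam's Razor}

\begin{theorem}[Occam's razor]\label{main2}
Let $S\subseteq X$ be closed.
\begin{enumerate}[(a)]
\item If $S$ is self-selecting, then at every $p\in S$ the explanations inside $S$ are simpler than those outside:
\begin{equation}\label{eq:density}
\lim_{r\downarrow0}\frac{\nu(B(p,r)\setminus S)}{\nu(B(p,r))}=0.
\end{equation}
\item $S$ is self-selecting if, for every $A\geq1$,
\begin{equation}\label{eq:uniform}
\lim_{r\downarrow0}\ \sup_{x\in S}\frac{\nu(B(x,Ar)\setminus S)}{\nu(B(x,r))}=0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main2}.
\end{proof}

Neither implication can be reversed in general, as Example \ref{angle} shows.

\begin{intuition}
In Example \ref{ex1}, consider an investor whose sample mean is $-2-k/\sqrt t$, where $k$ is large and $t$ is much larger. Parameters near $\theta=-2$ fit her data exactly, and those that fit about as well have volume of order $t^{-1/2}$. Parameters near $\theta=1$ lose a likelihood factor that depends only on $k$, and they have volume of order $t^{-1/4}$. She therefore adopts the second narrative and believes that her sample is $k$ standard errors too low. She is almost sure that the other investors have higher sample means. Doubt cannot travel past her toward lower returns. It does travel across $-2$ toward higher returns, so the barrier works in one direction.
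\end{intuition}

\subsection{Two Agents with Equal Samples}

The proof of Theorem \ref{main1} uses agents with very different amounts of data. The next result shows that Occam's razor is needed even for pairwise learning. Call a set $W\subseteq X$ \textbf{doubling} if $V(x,2r)/V(x,r)$ is bounded over $x\in W$ and $r>0$.

\begin{theorem}[Pairwise learning]\label{main3}
Suppose $N$ is pairwise learned at $x^*$. Then there is a closed set $S\subseteq X$ with finitely many connected components such that $x^*\in S$, $\mu_0(F^{-1}(S)\setminus N)=0$, and:
\begin{enumerate}[(a)]
\item $S$ contains every connected doubling set that it meets;
\item for every $p\in S$ and $\e>0$,
\begin{equation}\label{eq:nontangential}
\lim_{r\downarrow0}\frac{\nu\{y\in B(p,r):\dist(y,S)>\e r\}}{\nu(B(p,r))}=0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main3}.
\end{proof}

Condition \eqref{eq:nontangential} differs from \eqref{eq:density} only by ignoring outside explanations that are tangent to $S$. The difficulty in the proof is that, with equal samples, the edge of the region reached by higher-order beliefs can move with $t$. We use analyticity to rule out barriers at scales between $t^{-1/2}$ and one.

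Call the model \textbf{scalar} if it has two outcomes, or if it is Gaussian with $n=1$. We then regard $X$ as a subset of $\R$. A point $p\in X$ is a \textbf{floor} if $\nu([p-r,p))/\nu(B(p,r))\to0$, and a \textbf{ceiling} if $\nu((p,p+r])/\nu(B(p,r))\to0$. An atom of $\nu$ is both. Any other interior point of $X$ is a floor exactly when the explanations above it are simpler than those below it.

\begin{corollary}[Scalar models]\label{scalar}
In a scalar model, an event is pairwise learned at $x^*$ if and only if it is commonly learned at $x^*$. There are finitely many floors and ceilings, and $\CC(x^*)$ is the interval from the highest floor weakly below $x^*$ to the lowest ceiling weakly above $x^*$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:scalar}.
\end{proof}

\begin{example}[What investors commonly learn]\label{ex2}
In Example \ref{ex1}, the floors are $-18$ and $-2$, and the ceilings are $2$ and $18$. Hence
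\[
\CC(x^*)=\begin{cases}[-18,2]&\text{if }x^*<-2,\\ [-2,2]&\text{if }-2\leq x^*\leq2,\\ [-2,18]&\text{if }x^*>2.\end{cases}
\]
If the return is $-1$, the investors commonly learn that it is at least $-2$. If the return is $-10$, each of them learns that it is negative, but they do not commonly learn this.
\end{example}

\section{Singularities and Equilibrium Selection}

\subsection{Strict Equilibria}

By the argument of \citet{ms1989}, payoffs outside the common concentration set cannot upset a strict equilibrium.

\begin{corollary}\label{strict}
Suppose outcomes are finite. After observing their samples, the agents play a finite game whose payoffs are continuous in $\theta$. If an action profile $a$ is a strict Nash equilibrium at every $\theta\in F^{-1}(\CC(x^*))$, then there are Bayesian equilibria in which, at $x^*$, the probability of $a$ tends to one as $\min_it_i\to\infty$.
\end{corollary}
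\begin{proof}
Take a $q$-evident profile for $F^{-1}(\CC(x^*))$ from Theorem \ref{main1}. Require the types in $E_i$ to play $a_i$, and take an equilibrium of the resulting finite game. By compactness, $a$ is strict by a uniform margin on $F^{-1}(\CC(x^*))$. For $q$ close to one, \eqref{eq:evident} then makes $a_i$ a best reply for every type in $E_i$.
\end{proof}

\subsection{Global Games}

For the rest of this section, the model is Gaussian with $n=1$, and $X=[\underline x,\bar x]$ is a nondegenerate interval. Two agents each observe $t$ outcomes and decide whether to invest. Not investing pays zero. Investing pays $u(x)$ if the other agent invests and $u(x)-1$ if she does not. We call $u$ \textit{admissible} if it is continuous and strictly increasing, with $u(\underline x)<0$ and $u(\bar x)>1$. Investing is risk dominant above the point $x^\circ$ at which $u(x^\circ)=1/2$.

For $p\in X$, define the weights of the two sides of $p$ by
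\[
\gamma_\pm(p):=\lim_{r\downarrow0}\frac{\nu\{x:0<\pm(x-p)\leq r\}}{\nu(B(p,r))}.
\]
These limits exist by Lemma \ref{densities}. Call $p$ \textbf{flat} if $\lambda(p)=1/2$ and $\gamma_+(p)=\gamma_-(p)$.

\begin{defn}[Local rank belief]
Let $\tau_p$ be the point mass at zero if $p$ is an atom of $\nu$. Otherwise, let $\tau_p$ be the measure with density $\gamma_\pm(p)|w|^{2\lambda(p)-1}$ on $\{\pm w>0\}$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, the \textbf{local rank belief} at $p$ is
\[
\rho_p(\xi):=\frac{\int\Phi(\xi-w)\varphi(\xi-w)\,\tau_p(dw)}{\int\varphi(\xi-w)\,\tau_p(dw)},\qquad \xi\in\R.
\]
Let $\underline\rho(p):=\inf_\xi\rho_p(\xi)$ and $\bar\rho(p):=\sup_\xi\rho_p(\xi)$.
\end{defn}

An agent with sample mean $p+\xi/\sqrt t$ assigns probability close to $\rho_p(\xi)$ to the other agent's sample mean being lower than hers.

\begin{theorem}[Equilibrium selection]\label{main4}
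Consider the investment game with a scalar Gaussian signal, an interval $X$, and an admissible $u$.
\begin{enumerate}[(a)]
\item All but finitely many points of $X$ are flat. At every $p$, $\underline\rho(p)\leq1/2\leq\bar\rho(p)$, and both equal $1/2$ if and only if $p$ is flat. Moreover, $\underline\rho(p)=0$ if and only if $p$ is a floor, and $\bar\rho(p)=1$ if and only if $p$ is a ceiling.
\item For large $t$, there are cutoffs $\underline z_t\leq\bar z_t$ such that investing above either cutoff is a symmetric equilibrium. Only investing survives iterated strict dominance above $\bar z_t$, and only not investing survives below $\underline z_t$. If $u(p)\notin\{\underline\rho(p),\bar\rho(p)\}\setminus\{1/2\}$ for all $p$, then
\[
\underline z_t\to\inf\{p\in X:u(p)>\underline\rho(p)\},\qquad \bar z_t\to\sup\{p\in X:u(p)<\bar\rho(p)\}.
\]
\item The gap $\bar z_t-\underline z_t$ tends to zero for every admissible $u$ if and only if every interior point of $X$ is flat.
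\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main4}.
\end{proof}

The proviso in (b) excludes at most two values of $u$ at each of finitely many points. Each limiting cutoff is either $x^\circ$ or a point that is not flat. In the second case, the cutoff does not respond to small changes in payoffs, because the model holds it in place.

\begin{example}[Failure of uniqueness]\label{ex3}
In Example \ref{ex1}, let $u(x)=1/2+x/5$, so $x^\circ=0$. Every interior point other than $\pm2$ is flat. Since $u(-2)=0.1>0=\underline\rho(-2)$ and $u(2)=0.9<1=\bar\rho(2)$, the cutoffs converge to $-2$ and $2$. At every return in $(-2,2)$, both outcomes remain equilibria as the samples grow. At $x^*=-1.5$, there is an equilibrium in which both investors invest with probability tending to one, although each needs to be $80\%$ sure of the other.

The conclusion holds for every prior satisfying Assumption \ref{a1}(iii). It also holds for every analytic $F$ that is close to $\theta^3-3\theta$ in the $C^2$ norm, with $\pm2$ replaced by its two critical values. Such an $F$ still has exactly two critical points, a nondegenerate local maximum and a nondegenerate local minimum.
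\end{example}

\section{Applications}

\subsection{Competing Models}

Call the models \textit{regular} if $F$ is injective, with injective derivative, on each $\Theta_j$. Let $X_j:=F(\Theta_j)$.

\begin{proposition}[Bounds on complexity]\label{competing}
Suppose the models are regular.
\begin{enumerate}[(a)]
\item For every $k$, the event $\bigcup_{d_j\leq k}\Theta_j$ is commonly learned at every $x^*\in\bigcup_{d_j\leq k}X_j$.
\item Suppose $X_1\subseteq\dots\subseteq X_J$ and $d_1<\dots<d_J$. If $N$ is pairwise learned at some $x^*\in X$, then $\mu_0(\Theta_1\setminus N)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The map $F$ is bi-Lipschitz on each $\Theta_j$. So, for $r\leq1$, model $j$ contributes at most $Cr^{d_j}$ to $\nu(B(x,r))$, and at least $cr^{d_j}$ if $x\in X_j$.

For (a), let $S:=\bigcup_{d_j\leq k}X_j$. The ratio in \eqref{eq:uniform} is $O(r)$, so $S$ is self-selecting. The set $F^{-1}(S)$ differs from the stated event by a null set, and Theorem \ref{main1} applies.

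For (b), take $S$ from Theorem \ref{main3}, and let $j$ be the least index with $S\cap X_j\neq\emptyset$. Each $x\in S\cap X_j$ is at positive distance from the smaller models. So $V(y,r)\asymp r^{d_j}$ uniformly for $r\leq1$ and $y$ in a connected neighborhood of $x$ in $X_j$. This neighborhood is doubling and hence lies in $S$. Thus $S\cap X_j$ is open and closed in the connected set $X_j$, so $X_1\subseteq X_j\subseteq S$.
\end{proof}

With $J=1$, part (b) is the usual contagion result. With $J\geq2$, the proposition describes an asymmetry. Suppose researchers compare the hypothesis that a policy has no effect with a model in which the effect lies in an interval around zero. If the policy has no effect, private studies make this approximate common knowledge. If it has a large effect, every researcher rejects the hypothesis, but the rejection is not commonly learned.

\subsection{The Angle between Models}

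In scalar models, learning coefficients and their multiplicities determine what is commonly learned. In higher dimensions, the positions of the narratives matter as well.

\begin{example}[A threshold of $45$ degrees]\label{angle}
Outcomes are Gaussian in $\R^3$, and there are three regular models. The first is the origin. The second is the segment $\{\theta(\cos\alpha,0,\sin\alpha):|\theta|\leq1\}$, with $\alpha\in(0,\pi/2)$. The third is the unit disc $S$ in the plane $x_3=0$. No learning coefficient depends on $\alpha$, and $S$ satisfies \eqref{eq:density} for every $\alpha$. We show that $S$ is self-selecting if $\alpha>\pi/4$ and is not if $\alpha<\pi/4$.

Let $r:=t^{-1/2}$, $x\in S$, $\xi:=|x|/r$, and $|z-x|\leq Ar$ for a fixed $A$. Let $Z_k$ be the integral of $e^{-t\ell(z,\cdot)}$ over the model of dimension $k$. Then $\nu_{t,z}(X\setminus S)=Z_1/(Z_0+Z_1+Z_2)$, and
\[
Z_0=e^{-\xi^2/2+O(1+\xi)},\qquad Z_1\leq r\,e^{-(\xi^2\sin^2\alpha)/2+O(1+\xi)},\qquad Z_2\asymp r^2.
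\]
The bound on $Z_1$ is an equality when $x$ lies on the first axis and $|x|\leq1/2$.

Suppose $\alpha>\pi/4$. For bounded $\xi$, we have $Z_1/Z_0=O(r)$. For large $\xi$,
\[
\frac{Z_1}{Z_0+Z_2}\leq\frac{Z_1}{\sqrt{Z_0Z_2}}\leq\exp\Big(-\frac{\xi^2}{2}\Big(\sin^2\alpha-\frac12\Big)+O(1+\xi)\Big)
\]
is small. Letting $t\to\infty$ and then $A\to\infty$ shows that $S$ is self-selecting. Condition \eqref{eq:uniform} nevertheless fails, at the points with $|x|=2r$.

Suppose $\alpha<\pi/4$. Take $x$ on the first axis with $\xi^2=4\log(1/r)$. Then $Z_0+Z_2=r^{2+o(1)}$ and $Z_1=r^{1+2\sin^2\alpha+o(1)}$. The agent believes the segment, so $S$ is not self-selecting.

Finally, let $x^*\neq0$ lie in the disc. Compact subsets of the punctured disc are doubling, so Theorem \ref{main3}, applied to $F^{-1}(\CC(x^*))$, gives $\CC(x^*)\supseteq S$. Hence $\CC(x^*)=S$ if $\alpha>\pi/4$, and $\CC(x^*)$ is strictly larger if $\alpha<\pi/4$.
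\end{example}

\section{Concluding Remarks}

The selection of narratives takes place at exceptional fundamentals, but in a group it affects common beliefs and equilibrium behavior at ordinary ones. This matters for the use of global games in structural models. A smooth prior over the parameters does not justify selecting the risk-dominant equilibrium. One must also examine the map from parameters to fundamentals.

Three questions remain open. First, outside the scalar case, Theorems \ref{main1} and \ref{main3} give a sufficient and a necessary condition for pairwise learning, and we have not closed the gap between them. Second, we assume that samples are conditionally independent. Correlation does not obstruct common learning with finitely many parameters and outcomes \citep{cems}, but it changes what an agent near a boundary expects the others to observe. Third, we assume correct specification and exogenous data. \citet{jin} shows that misspecification can reverse the ranking of narratives, so it may also change what a group learns.

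\appendix
\section{Proofs}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}

When a sample size $t$ is given, $r:=t^{-1/2}$. Let $\bar d:=\max_jd_j$. Constants may depend on the model and the prior.

\subsection{Signals and Volumes}\label{app:prelim}

\begin{lemma}\label{signals}
There is $C_0\geq1$ such that, for all $x,y\in X$, all sample means $z$, and all $t$:
\begin{enumerate}[(a)]
\item $P^t_x(|z-x|>Ar)\leq C_0/A^2$ for every $A>0$;
\item $\frac12|z-x|^2\leq\ell(z,x)\leq C_0|z-x|^2$;
\item $P^t_y(E)\leq e^{C_0t|x-y|^2}\sqrt{P^t_x(E)}$ for every Borel set $E$;
\item if $z_t\to x$, then $\nu_{t,z_t}$ converges weakly to the point mass at $x$. Hence $\E^t_x[\nu_{t,z}(S)]\to0$ for every closed $S$ that does not contain $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Chebyshev's inequality. With finite outcomes, the coordinates of points of $X$ are bounded away from zero, so (b) follows from Pinsker's inequality and $D_{KL}\leq\chi^2$. For (c), apply the Cauchy--Schwarz inequality. The second moment of the likelihood ratio is $(1+\chi^2(y\|x))^t$ with finite outcomes and $e^{t|x-y|^2}$ with Gaussian outcomes. Part (d) follows from (a) and (b), since every neighborhood of $x$ has positive prior probability.
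\end{proof}

Let $A_0:=2\sqrt{C_0}$, so that $P^t_x(|z-x|>A_0r)\leq1/4$. For Borel $W\subseteq X$, define
\[
G(x,r;W):=\int_We^{-|y-x|^2/(4r^2)}\,\nu(dy).
\]
If $|z-x|\leq Ar$, then Lemma \ref{signals}(b) and $|y-x|^2\leq2|y-z|^2+2|z-x|^2$ give
\begin{equation}\label{eq:kernel}
\int_We^{-t\ell(z,y)}\nu(dy)\leq e^{A^2/2}G(x,r;W),\qquad e^{-t\ell(z,y)}\geq e^{-4C_0A^2}\ \text{ for }y\in X\cap B(x,Ar).
\end{equation}

We use two results from real geometry.

\begin{enumerate}[(G1)]
\item If $W\subseteq\R^k\times\R^d$ is globally subanalytic and its fibers $W_a$ have finite volume, then $a\mapsto\Leb(W_a)$ is a polynomial in globally subanalytic functions and logarithms of positive globally subanalytic functions (\citealp{clr}; see also \citealp[Theorem 1.3]{cm}). For $k=1$, Puiseux expansion shows that such a function is zero for small $a>0$ or is asymptotic to $ca^\beta|\log a|^b$ as $a\downarrow0$, with $\beta$ rational and $b$ a nonnegative integer. This gives \eqref{eq:llc}.
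\item The structure $\R_{\mathrm{an},\exp}$ is o-minimal \citep{vddm}. We call its sets and functions \textit{definable}. They include the globally subanalytic ones and the logarithm, and they are closed under first-order definitions. Every definable subset of $\R$ is a finite union of points and intervals.
\end{enumerate}

We also use the following consequences of (G2), from \citet{vdd}. A definable function on $(0,1)$ is $C^1$ and monotone near zero, so it has a limit in $[-\infty,\infty]$. A definable set can be partitioned into finitely many definable \textit{cells}, on each of which a given definable function is continuous. Cells are path connected, and so are their nonempty fibers over the first coordinate. A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in the set.

By (G1), $V$ is definable. Since $F$ is Lipschitz on each convex set $\Theta_j$, there are $c,C>0$ with
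\begin{equation}\label{eq:poly}
cr^{\bar d}\leq V(x,r)\leq C\qquad\text{for all }x\in X\text{ and }r\in(0,1].
\end{equation}

\begin{lemma}[Cells]\label{cells}\leavevmode
\begin{enumerate}[(a)]
\item Every singleton in $X$ is doubling. If $W$ is doubling, then $G(x,r;X)/\nu(B(x,r))$ is bounded over $x\in W$ and $r>0$.
\item There are $A_1\geq A_0$ and a partition of $X$ into finitely many cells such that, for every compact subset $W$ of a cell, $G(x,r;X)\leq A_1\nu(B(x,r))$ for all $x\in W$ and all sufficiently small $r$.
\item There is $C_1$ such that, if $W\subseteq X$ is Borel and $V(y,r)\leq Me^{|y-x|/r}$ for all $y\in W$, then $G(x,r;W)\leq C_1M$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:llc} and \eqref{eq:poly}, $V(x,2r)/V(x,r)\to2^{2\lambda(x)}\leq2^{\bar d}$ for each $x\in X$. So singletons are doubling. The rest of (a) follows from
\begin{equation}\label{eq:annuli}
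G(x,r;X)\leq\nu(B(x,r))+\sum_{k\geq0}e^{-4^{k-1}}\nu(B(x,2^{k+1}r)).
\end{equation}

For (b), let $r_0(x)$ be the supremum of the $s\leq1$ such that $V(x,2r)\leq2^{\bar d+1}V(x,r)$ for all $r<s$. This function is positive and definable. Partition $X$ into cells on which it is continuous. On a compact subset $W$ of a cell, $r_0$ exceeds some $r_W>0$. The terms of \eqref{eq:annuli} with $2^kr\leq r_W$ sum to at most $C\nu(B(x,r))$, where $C$ does not depend on $W$. The other terms sum to $O(e^{-r_W^2/(4r^2)})$, which is $o(\nu(B(x,r)))$ by \eqref{eq:poly}.

For (c), divide $\R^n$ into cubes of diameter $r$. A cube that contains a point $y\in W$ lies in $B(y,r)$, so its $\nu$-measure is at most $CMe^{|y-x|/r}$. Summing over the cubes against the Gaussian weight gives the claim.
\end{proof}

From now on, ``the cells of $X$'' are those of Lemma \ref{cells}(b).

\subsection{Contagion}

Consider a $q$-evident profile in which agents 1 and 2 have the same sample size $t$. Define
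\[
E:=E_1\cup E_2,\qquad D(x):=1-P^t_x(E),\qquad R:=\{x\in X:D(x)\leq1/2\}.
\]
The function $D$ is continuous, so $R$ is closed. If $x\in R$, then $E$ meets $B(x,A_0r)$. By \eqref{eq:evident}, for every agent $i$ and every $z\in E_i$,
\begin{equation}\label{eq:D}
\int D\,d\nu_{t_i,z}\leq1-q,\qquad\text{and hence}\qquad\nu_{t_i,z}(X\setminus R)\leq2(1-q).
\end{equation}

\begin{lemma}[Contagion]\label{contagion}
For every $A\geq A_0$, there are $C(A)$ and $q(A)\in[3/4,1)$ such that the following hold for all $t$ and all $q\geq q(A)$.
\begin{enumerate}[(a)]
\item If $x\in R$ and $G(x,r;R)\leq A\nu(B(x,Ar))$, then $D\leq C(A)\sqrt{1-q}\leq1/2$ on $X\cap B(x,Ar)$.
\item If $W\subseteq X$ is connected and $G(x,r;X)\leq A\nu(B(x,Ar))$ for all $x\in W$, then $W\subseteq R$ or $W\cap R=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose $z\in E\cap B(x,Ar)$. By \eqref{eq:D}, $\nu_{t,z}(R)\geq1/2$. By \eqref{eq:kernel},
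\[
\nu_{t,z}(B(x,Ar))\geq\frac{\nu_{t,z}(B(x,Ar))}{2\nu_{t,z}(R)}\geq\frac{e^{-4C_0A^2}\nu(B(x,Ar))}{2e^{A^2/2}G(x,r;R)}\geq\frac{e^{-4C_0A^2-A^2/2}}{2A}=:c(A).
\]
By \eqref{eq:D} again, some $y\in X\cap B(x,Ar)$ has $D(y)\leq(1-q)/c(A)$. Lemma \ref{signals}(c), applied to the complement of $E$, gives $D\leq e^{4C_0A^2}\sqrt{(1-q)/c(A)}$ on $X\cap B(x,Ar)$. Choose $q(A)$ so that this bound is at most $1/2$. For (b), part (a) shows that the closed subset $R\cap W$ of $W$ is also open in $W$.
\end{proof}

\begin{lemma}\label{reached}
Take a sequence of $q_m$-evident profiles with $q_m\geq q(A_1)$, in which agents 1 and 2 have a common sample size tending to infinity. Let $R_m$ be the corresponding sets. After passing to a subsequence, there is a union $S^\circ$ of cells of $X$ such that each $x\in S^\circ$ lies in $R_m$ for all large $m$, and each $x\in X\setminus S^\circ$ lies in only finitely many $R_m$.
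\end{lemma}
\begin{proof}
Choose a point in each cell. Pass to a subsequence along which each chosen point is always in $R_m$ or never in $R_m$. Any other point of the cell is joined to the chosen point by a path in the cell. By Lemmas \ref{cells}(b) and \ref{contagion}(b), for large $m$ this path lies in $R_m$ or is disjoint from it.
\end{proof}

\begin{lemma}\label{null}
Let $S\subseteq X$ be closed. Suppose that, along one sequence $t\to\infty$, $\E^t_x[\mu_{t,z}(N)]\to1$ for every $x\in S$. Then $\mu_0(F^{-1}(S)\setminus N)=0$.
\end{lemma}
\begin{proof}
Let $W:=F^{-1}(S)\setminus N$. Posteriors average to the prior, so $\mu_0(W)=\int\E^t_x[\mu_{t,z}(W)]\,\nu(dx)$. The integrand tends to zero on $S$ by assumption, and off $S$ by Lemma \ref{signals}(d). Dominated convergence gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}\label{app:main1}

\textit{Sufficiency.} Let $S\ni x^*$ be self-selecting, with $\mu_0(F^{-1}(S)\setminus N)=0$. Given $I$ and $q$, choose $\e>0$ with $(1-\e)^I\geq q$, and let $E_i:=\{z:\nu_{t_i,z}(S)\geq1-\e\}$. By Markov's inequality, once all $t_i$ are large, $P^{t_i}_x(E_i)\geq1-\e$ for all $x\in S$ and all $i$. For $z\in E_i$, we have $\mu_{t_i,z}(N)\geq1-\e$, and the integral in \eqref{eq:evident} is at least $(1-\e)^I$. So the profile is $q$-evident for $N$, and it has probability at least $q$ at $x^*$.

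\medskip
\noindent\textit{Necessity.} Let $\mathcal S$ be the finite family of closures of unions of cells of $X$. Suppose $N$ is commonly learned at $x^*$. We show that some self-selecting $S\in\mathcal S$ satisfies $x^*\in S$ and $\mu_0(F^{-1}(S)\setminus N)=0$. Define
\[
e_t(S,x):=\E^t_x\big[\mu_{t,z}(\Theta\setminus N)+\nu_{t,z}(X\setminus S)\big].
\]
Call a nonempty $S\in\mathcal S$ \textit{bad} if $\limsup_t\sup_{x\in S}e_t(S,x)>0$. By Lemma \ref{null}, it suffices to find a set in $\mathcal S$ that contains $x^*$ and is not bad.

Choose $\delta>0$ below all of these finitely many positive limits. Choose $q\in[q(A_1),1)$ with
\[
\eta:=2e^{C_0}\sqrt{2(1-q)}+3(1-q)<\delta.
\]
Form a group from agents 1 and 2 and one further agent for each bad set. Let $T$ be given by common learning for this group and this $q$. For each bad $S$, choose $t_S\geq T$ and $x_S\in S$ with $e_{t_S}(S,x_S)>\delta$, and give its agent the sample size $t_S$. Give agents 1 and 2 the sample size $t$, and let $t\to\infty$ with the other sample sizes fixed.

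For each $t\geq T$, take a $q$-evident profile for $N$ with probability at least $q$ at $x^*$. Then $x^*\in R_t$. Pass to the subsequence of Lemma \ref{reached}, and let $S$ be the closure of $S^\circ$. Then $x^*\in S$ and $S\in\mathcal S$.

Suppose $S$ is bad. Write $s:=t_S$, let $E_{S,t}$ be the set of its agent in the profile for $t$, and let $D_{S,t}(y):=1-P^s_y(E_{S,t})$. Choose $x\in S^\circ$ with $|x-x_S|<s^{-1/2}$. For large $t$, we have $x\in R_t$, so agent 1 or 2 has a type $z_t$ in the profile with $|z_t-x|\leq A_0t^{-1/2}$. By Lemma \ref{signals}(d), $\nu_{t,z_t}(B(x_S,s^{-1/2}))\geq1/2$ for large $t$. By \eqref{eq:evident}, $\int D_{S,t}\,d\nu_{t,z_t}\leq1-q$. So some $y\in X\cap B(x_S,s^{-1/2})$ has $D_{S,t}(y)\leq2(1-q)$, and Lemma \ref{signals}(c) gives
\[
D_{S,t}(x_S)\leq e^{C_0}\sqrt{2(1-q)}.
\]
Every $z\in E_{S,t}$ satisfies $\mu_{s,z}(\Theta\setminus N)+\nu_{s,z}(X\setminus R_t)\leq3(1-q)$, by \eqref{eq:evident} and \eqref{eq:D}. Hence
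\[
\E^s_{x_S}\big[\mu_{s,z}(\Theta\setminus N)+\nu_{s,z}(X\setminus R_t)\big]\leq\eta.
\]
Each point of $X\setminus S$ lies outside $R_t$ for all large $t$. Since $s$ is fixed, Fatou's lemma gives $e_s(S,x_S)\leq\eta<\delta$, a contradiction.

\medskip
\noindent\textit{Finiteness.} Let $S'$ be self-selecting and $x\in S'$. By sufficiency, $F^{-1}(S')$ is commonly learned at $x$. By necessity, some self-selecting $S_x\in\mathcal S$ contains $x$ and satisfies $\nu(S_x\setminus S')=0$. For $y\in S_x$, we then have $\E^t_y[\nu_{t,z}(S')]\geq\E^t_y[\nu_{t,z}(S_x)]\to1$, so $y\in S'$ by Lemma \ref{signals}(d). Therefore $S'=\bigcup_{x\in S'}S_x$ belongs to $\mathcal S$.

Closure under finite unions and intersections follows from the definition. Changing the prior multiplies every posterior probability by a factor bounded above and away from zero, so it does not change the self-selecting sets. This proves (a). Since $\CC(x^*)$ is the smallest self-selecting set containing $x^*$, sufficiency and necessity give (b). \qed

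\subsection{Proof of Theorem \ref{main2}}\label{app:main2}

For (a), let $p\in S$ and $|z-p|\leq A_0r$. By \eqref{eq:kernel} and Lemma \ref{cells}(a), there is $c_p>0$ with
\[
\nu_{t,z}(X\setminus S)\geq c_p\frac{\nu(B(p,r)\setminus S)}{\nu(B(p,r))}.
\]
Such sample means have probability at least $3/4$ at $p$. This proves \eqref{eq:density} along $r=t^{-1/2}$. It extends to all $r$ because $\{p\}$ is doubling.

Part (b) is the case $W=S$ of the next lemma.

\begin{lemma}\label{layer}
Let $S\subseteq X$ be closed and $W\subseteq X$. If $\sup_{x\in W}\nu(B(x,Ar)\setminus S)/\nu(B(x,r))\to0$ as $r\downarrow0$ for every $A\geq1$, then $\sup_{x\in W}\E^t_x[\nu_{t,z}(X\setminus S)]\to0$.
\end{lemma}
\begin{proof}
Let $x\in W$ and $|z-x|\leq Ar$. Then $t\ell(z,y)\leq2C_0A^2+2C_0|y-x|^2/r^2$. Together with \eqref{eq:kernel} and Fubini's theorem, this gives
\[
\nu_{t,z}(X\setminus S)\leq e^{A^2/2+2C_0A^2}\,\frac{\int_0^\infty\nu\big(B(x,2r\sqrt u)\setminus S\big)e^{-u}du}{\int_0^\infty\nu\big(B(x,r\sqrt{u/(2C_0)})\big)e^{-u}du}.
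\]
The two radii have the fixed ratio $\sqrt{8C_0}$. So, given $\e>0$, there is $\delta>0$, independent of $x\in W$, such that the upper integrand is at most $\e$ times the lower one for $u\leq\delta/r^2$. The rest of the upper integral is at most $e^{-\delta/r^2}$, while the lower integral is at least $cr^{\bar d}$ by \eqref{eq:poly}. The fraction therefore tends to zero uniformly on $W$. By Lemma \ref{signals}(a), the supremum in the claim is at most $C_0/A^2+o(1)$. Let $A\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{main3}}\label{app:main3}

Choose $q_m\to1$, $t_m\to\infty$, and two-agent profiles with sample size $t_m$ that are $q_m$-evident for $N$ and have probability at least $q_m$ at $x^*$. Let $r_m:=t_m^{-1/2}$. For each fixed $A\geq A_0$, Lemma \ref{contagion} applies for all large $m$. Pass to the subsequence of Lemma \ref{reached}, and let $S:=S^\circ$. Then $S$ is definable, has finitely many connected components, and contains $x^*$.

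Property (a) follows from Lemmas \ref{cells}(a) and \ref{contagion}(b). For $p\in S$, Lemmas \ref{cells}(a) and \ref{contagion}(a) give $D_m(p)\to0$, so $\E^{t_m}_p[\mu_{t_m,z}(N)]\to1$. They also give, for each fixed $A$,
\begin{equation}\label{eq:ball}
X\cap B(p,Ar_m)\subseteq R_m\qquad\text{for all large }m.
\end{equation}
Step 1 shows that $S$ is closed, and Lemma \ref{null} then gives $\mu_0(F^{-1}(S)\setminus N)=0$. Steps 2 and 3 prove (b). The penalized maximizations below are in the spirit of \citet{ekeland}. Write $v:=\log V$ and $h:=\dist(\cdot,S)$. Both are definable.

\medskip
\noindent\textit{Step 1. If $x_m\in R_m$ and $x_m\to p$ along a subsequence, then $p\in S$.}

Let $\Psi_r(x):=v(x,r)-|x-p|/r$. Choose $y_m\in R_m$ with $\Psi_{r_m}(y_m)\geq\sup_{R_m}\Psi_{r_m}-1$. Comparing with $x_m$ and using \eqref{eq:poly} shows that $y_m\to p$. Every $y\in R_m$ satisfies
\[
V(y,r_m)\leq e\,V(y_m,r_m)\,e^{|y-y_m|/r_m}.
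\]
By Lemmas \ref{cells}(c) and \ref{contagion}(a), for each fixed $A$ we have $X\cap B(y_m,Ar_m)\subseteq R_m$ for large $m$. If $|y_m-p|/r_m$ has a bounded subsequence, then $p\in R_m$ infinitely often, so $p\in S$.

Suppose instead that $|y_m-p|/r_m\to\infty$. For large $m$, the pair $(y_m,r_m)$ lies in the definable set
\[
\mathcal W:=\{(x,r):x\in X\setminus\{p\},\ r>0,\ \Psi_r\leq\Psi_r(x)+1\text{ on }X\cap B(x,4r)\}.
\]
So $(p,0)$ is in the closure of $\{(x,r/|x-p|):(x,r)\in\mathcal W\}$. By curve selection, there is a definable curve $(x(s),r(s))$ in $\mathcal W$, for small $s>0$, with $|x(s)-p|=s$ and $r(s)/s\to0$. Let $w(s):=v(x(s),r(s))$.

These functions are $C^1$ near zero, $r'>0$ there, and all the ratios below have limits because they are definable. L'H\^opital's rule gives $|x'(s)|\to1$ and $r'(s)\to0$. It also shows that $w'/(r'/r)$ has the same limit as $w/\log r$, which is bounded by \eqref{eq:poly}. Hence $r(s)w'(s)\to0$.

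Let $\tilde s:=s-2r(s)$. For small $s$, we have $\tilde s\geq s/2$ and $r(s)/2\leq r(\cdot)\leq r(s)$ on $[\tilde s,s]$. Therefore $|x(\tilde s)-x(s)|\leq4r(s)$ and $w(\tilde s)-w(s)\to0$. Since $v$ is nondecreasing in the radius,
\[
\Psi_{r(s)}(x(\tilde s))\geq w(\tilde s)-\frac{\tilde s}{r(s)}=\Psi_{r(s)}(x(s))+2+o(1).
\]
This contradicts $(x(s),r(s))\in\mathcal W$ and proves the claim. It follows that $S$ is closed and, by compactness of $X$, that $\sup_{R_m}h\to0$.

\medskip
\noindent\textit{Step 2. Peaks in $R_m$ lie within a fixed multiple of $r_m$ from $S$.}

Call $x\in X$ an \textit{$r$-peak} if $v(y,r)\leq v(x,r)+1+|y-x|/r$ for all $y\in X$. We record four facts.

\begin{enumerate}[(P1)]
\item If $x\in X$, $b\geq0$, and $v(y,r)\leq v(x,r)+b+|y-x|/(2r)$ for all $y\in X$, then there is an $r$-peak within $2(b+1)r$ of $x$.

Take $x'\in X$ at which $v(\cdot,r)-|\cdot-x|/r$ is within one of its supremum. By the triangle inequality, $x'$ is an $r$-peak. Comparing with $x$ gives $-1\leq b-|x'-x|/(2r)$.

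\item For $x\in X$ and $K\geq1$, some $x'\in X\cap B(x,Kr)$ has $v(x',r)\geq v(x,Kr)-n\log(3K)$.

The balls of radius $r$ around a maximal $r$-separated subset of $X\cap B(x,Kr)$ cover that set, and there are at most $(3K)^n$ of them.

\item Every $2r$-peak $x$ is within $\kappa r$ of an $r$-peak, where $\kappa:=8+2n\log6$.

Take $x'$ from (P2) with $K=2$. For all $y\in X$,
\[
v(y,r)\leq v(y,2r)\leq v(x',r)+n\log6+2+|y-x'|/(2r).
\]
Now apply (P1) at $x'$.

\item If $x$ is an $s$-peak for some $s\in[r,2r]$, then $G(x,r;X)\leq C\nu(B(x,2r))$, with $C$ independent of $x$ and $r$.

This follows from Lemma \ref{cells}(c), since $V(y,r)\leq eV(x,2r)e^{|y-x|/r}$ for all $y\in X$.
\end{enumerate}

The set of pairs $(r,x)$ such that $x$ is an $r$-peak is definable. Decompose it into cells. Over a small interval $(0,\bar r)$, it is a finite union of cells, each with a nonempty connected fiber over every $r\in(0,\bar r)$. By (P4) and Lemma \ref{contagion}(b), for large $m$ each fiber over $r_m$ lies in $R_m$ or is disjoint from it. Pass to a subsequence along which the same cells have their fibers in $R_m$. Let $\Pi(r)$ be the union of the fibers of these cells over $r$. Then $\Pi$ is a definable family, and $\Pi(r_m)$ is the set of $r_m$-peaks in $R_m$. We claim that
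\begin{equation}\label{eq:peaks}
h\leq(\kappa+2)r_m\quad\text{on }\Pi(r_m)\text{ for all large }m.
\end{equation}

We may assume that $\Pi(r)$ is nonempty. The function $H(r):=\sup_{\Pi(r)}h$ is definable, and $H(r_m)\to0$ by Step 1. So $H(r)\to0$ as $r\downarrow0$. Choose a definable selection $x(r)\in\Pi(r)$ with $h(x(r))\geq H(r)-r$. It is continuous for small $r$. The path $x([r_m,2r_m])$ starts in $R_m$, so it lies in $R_m$ for large $m$, by (P4) and Lemma \ref{contagion}(b). By (P3), there is an $r_m$-peak within $\kappa r_m$ of $x(2r_m)$. By (P4) and Lemma \ref{contagion}(a), this peak lies in $R_m$ for large $m$. Hence
\[
H(2r)\leq H(r)+(\kappa+2)r
\]
for $r=r_m$ and all large $m$. The set of $r$ satisfying this inequality is definable and accumulates at zero, so it contains all small $r$. Summing it over $r/2,r/4,\dots$ gives $H(r)\leq(\kappa+2)r$, which proves \eqref{eq:peaks}.

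\medskip
\noindent\textit{Step 3. Property (b) holds.}

Suppose \eqref{eq:nontangential} fails at $p\in S$ for some $\e\in(0,1)$. The set $\{y\in X\cap B(p,s):h(y)>\e s\}$ is covered by at most $(6/\e)^n$ balls of radius $\e s/2$ centered in it. So there is $b\geq0$ such that, for arbitrarily small $s$, some $y\in X\cap B(p,s)$ satisfies
\[
h(y)>\e s\qquad\text{and}\qquad v(y,\e s/2)\geq v(p,s)-b.
\]
This is a definable condition on $s$, so it holds for all small $s$.

Since $\{p\}$ is doubling, there is $L\geq1$ with $v(p,ks)\leq v(p,s)+Lk$ for all $k\geq1$ and $s>0$. Fix $K\geq L$ so large that
\[
2\big(b+3L+n\log(3K)+1\big)\leq K-\kappa-2.
\]
Let $r:=r_m$ and $s:=2Kr/\e$, and take $y$ as above. By (P2), some $y'\in X\cap B(y,Kr)$ satisfies
\[
v(y',r)\geq v(p,s)-b-n\log(3K),\qquad h(y')>Kr,\qquad|y'-p|\leq2s.
\]
For any $y''\in X$, the ball $B(y'',r)$ lies in $B(p,3s+|y''-y'|)$. Since $s\geq2Lr$,
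\[
v(y'',r)\leq v(p,s)+3L+\frac{L|y''-y'|}{s}\leq v(y',r)+b+3L+n\log(3K)+\frac{|y''-y'|}{2r}.
\]
By (P1), there is an $r$-peak $x$ within $(K-\kappa-2)r$ of $y'$. It satisfies $h(x)>(\kappa+2)r$ and $|x-p|\leq6Kr/\e$. By \eqref{eq:ball}, $x\in R_m$ for large $m$. This contradicts \eqref{eq:peaks}. \qed

\subsection{Proof of Corollary \ref{scalar}}\label{app:scalar}

First, let $[a,b]\subseteq X$, where $a$ is a floor and $b$ is a ceiling. Since $\{a\}$ is doubling, Lemma \ref{layer} applies with $W=\{a\}$ and $S=X\cap[a,\infty)$. It gives $\E^t_a[\nu_{t,z}((-\infty,a))]\to0$. The binomial and normal families have monotone likelihood ratios. So $\nu_{t,z}((-\infty,a))$ is nonincreasing in $z$, and its expectation is nonincreasing in $x$. The convergence is therefore uniform over $x\geq a$. The same argument applies at $b$, so $[a,b]$ is self-selecting.

Each of the finitely many components of $X$ runs from a floor to a ceiling. So every floor and every ceiling is an endpoint of a self-selecting interval, and there are finitely many of them by Theorem \ref{main1}(a). The set $\CC(x^*)$ is definable by the proof of that theorem, so it is a finite union of closed intervals. By Theorem \ref{main2}(a), its component containing $x^*$ runs from a floor to a ceiling. This gives the formula for $\CC(x^*)$.

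Finally, suppose $N$ is pairwise learned at $x^*$. Take $S$ from Theorem \ref{main3}, and let $[a,b]$ be its component containing $x^*$. Just below $a$, we have $\dist(y,S)=a-y$. So \eqref{eq:nontangential} gives $\nu([a-r,a-r/2))=o(\nu(B(a,r)))$. The volume of $F^{-1}([a-r,a))$ tends to zero with $r$. By (G1), it is zero for small $r$ or is asymptotic to $cr^\beta|\log r|^k$ with $\beta>0$. In either case, $\nu([a-r,a))\leq C\nu([a-r,a-r/2))$ for small $r$. Hence $a$ is a floor, and likewise $b$ is a ceiling. So $[a,b]$ is self-selecting, and $N$ is commonly learned by Theorem \ref{main1}. The converse is immediate. \qed

\subsection{Proof of Theorem \ref{main4}}\label{app:main4}

\begin{lemma}\label{densities}
Let $p\in X$. On each side of $p$ that lies in $X$, $\nu$ has a density $f$ near $p$ with $f(p\pm s)\sim c_\pm s^{\beta_\pm-1}|\log s|^{k_\pm}$ as $s\downarrow0$, where $c_\pm,\beta_\pm>0$. The measures $\nu(p+r\,\cdot)/\nu(B(p,r))$ converge vaguely to a positive multiple of $\tau_p$. All but finitely many points of $X$ are flat.
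\end{lemma}
\begin{proof}
Let $W\subseteq\Theta_j$ be subanalytic. By (G1) and (G2), $s\mapsto\Leb\{\theta\in W:0<F(\theta)-p\leq s\}$ is $C^1$ for small $s$, and it is zero or asymptotic to $cs^\beta|\log s|^k$ with $\beta>0$. By definability and L'H\^opital's rule, its derivative is then asymptotic to $c\beta s^{\beta-1}|\log s|^k$. This proves the first claim for positive prior densities that are constant on the pieces of a finite subanalytic partition. The exponents are the same for all such densities. A continuous positive density lies between two of them whose ratio is uniformly as close to one as we like. The claim follows for a suitable version of $f$. Integrating gives the limits $\gamma_\pm(p)$ and the vague convergence.

For the last claim, exclude the critical values of $F$ on each $\Theta_j$, the endpoints of each interval $F(\Theta_j)$, and the values whose fiber meets $\partial\Theta_j$ in a set of dimension $d_j-1$, for $d_j\geq1$. The critical values form a definable null set, which is finite. The last set is finite because $\dim\partial\Theta_j=d_j-1$. Near the fiber of any other $p$, we can use $F$ as a local coordinate. The density of $\nu$ is then an integral over the remaining coordinates, and dominated convergence shows that it is continuous at $p$. It is positive at $p$ because the fiber meets the interior of some $\Theta_j$. So $p$ is flat.
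\end{proof}

\noindent\textit{Part (a).} If $\gamma_+(p)=0$, then $\tau_p$ is supported on $(-\infty,0]$, so $\rho_p(\xi)\geq\Phi(\xi)\to1$ as $\xi\to\infty$. If $\gamma_+(p)>0$, substitute $w=\xi-y$. The region $|y|>\xi/2$ contributes an exponentially small amount. On the rest,
\[
(1-y/\xi)^{2\lambda(p)-1}=1+(1-2\lambda(p))y/\xi+O(y^2/\xi^2).
\]
Since $\int y\Phi(y)\varphi(y)dy=1/(2\sqrt\pi)$, we obtain
\begin{equation}\label{eq:rank}
\rho_p(\xi)=\frac12+\frac{1-2\lambda(p)}{2\sqrt\pi\,\xi}+O(\xi^{-2})\qquad\text{as }\xi\to\infty.
\end{equation}
Symmetrically, as $\xi\to-\infty$, $\rho_p(\xi)$ tends to $0$ if $\gamma_-(p)=0$ and to $1/2$ otherwise. The function $\rho_p$ is continuous with values in $(0,1)$. This proves $\underline\rho(p)\leq1/2\leq\bar\rho(p)$ and the statements about floors and ceilings.

If $p$ is flat, then $\tau_p$ is a multiple of Lebesgue measure and $\rho_p\equiv1/2$. Conversely, suppose $\rho_p\equiv1/2$. Then $\gamma_+(p)>0$, and \eqref{eq:rank} gives $\lambda(p)=1/2$. In this case $\gamma_+(p)+\gamma_-(p)=1$ and $\rho_p(0)=\frac14\gamma_+(p)+\frac34\gamma_-(p)$, so $p$ is flat. Lemma \ref{densities} completes (a).

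\medskip
For the other parts, define the rank belief at sample size $t$ by
\[
\rho^t(z):=\int\Phi\Big(\frac{z-x}{r}\Big)\nu_{t,z}(dx).
\]

\begin{lemma}\label{ranks}
Let $z_t\to p\in X$ along a sequence $t\to\infty$, and let $\xi_t:=(z_t-p)/r$. If $\xi_t\to\xi\in\R$, then $\rho^t(z_t)\to\rho_p(\xi)$. In all cases, every limit point of $\rho^t(z_t)$ lies in $[\underline\rho(p),\bar\rho(p)]$.
\end{lemma}
\begin{proof}
Since $\{p\}$ is doubling, the rescaled measures of Lemma \ref{densities} give $[-k,k]$ a mass of at most $Ck^C$ for all $k\geq1$. Their vague convergence therefore extends to Gaussian integrands, which proves the first claim. For the second, by symmetry it remains to treat $\xi_t\to\infty$. Write $z=p+s$, where $s\to0$ and $s/r\to\infty$.

On $\{x\leq p+s/2\}$, $\Phi((z-x)/r)$ tends to one uniformly. If $p=\bar x$, this gives $\rho^t(z)\to1=\bar\rho(p)$. Suppose $p<\bar x$. By Lemma \ref{densities}, $f(z+ry)/f(z)\to1$ for each $y$. Also, for some fixed $s_0>0$,
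\[
f(x)/f(z)\leq C(1+|x-z|/r)^C\qquad\text{for }x\in(p+s/2,p+s_0).
\]
Beyond $p+s_0$, the likelihood is exponentially small in $t$, while $rf(z)$ is at least a power of $r$. By dominated convergence, the likelihood $e^{-(x-z)^2/(2r^2)}$ has $\nu$-integral $(1+o(1))\sqrt{2\pi}\,rf(z)$ over $\{x>p+s/2\}$. Conditional on this set, the posterior law of $(x-z)/r$ converges to $N(0,1)$. Hence
\begin{equation}\label{eq:split}
\rho^t(z)=\tfrac12+\tfrac12\nu_{t,z}(x\leq p+s/2)+o(1).
\end{equation}

If $\gamma_+(p)=0$, the limit points lie in $[1/2,1]\subseteq[\underline\rho(p),\bar\rho(p)]$. Suppose $\gamma_+(p)>0$, so that $\nu(B(p,s))\leq Csf(z)$. For $x\leq p+s/2$, we have $|x-z|\geq\max\{s/2,|x-p|\}$. So the integral of the likelihood over this set is at most
\[
e^{-s^2/(16r^2)}G(p,r;X)\leq Ce^{-s^2/(16r^2)}\,sf(z)=o(rf(z)),
\]
where we used Lemma \ref{cells}(a) and $r\leq s$. By \eqref{eq:split}, $\rho^t(z)\to1/2$.
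\end{proof}

\noindent\textit{Part (b).} If the other agent invests above a cutoff $k$, the payoff from investing at $z$ is
\[
\pi_t(z,k):=\int\Big[u(x)-\Phi\Big(\frac{k-x}{r}\Big)\Big]\nu_{t,z}(dx).
\]
This function is continuous and decreasing in $k$. It is strictly increasing in $z$ by the monotone likelihood ratio property. By Lemma \ref{signals}(d), for large $t$ it is negative at $z=\underline x$ and positive at $z=\bar x$, for every $k\in[-\infty,\infty]$. So the best reply to the cutoff $k$ is a cutoff in $X$ that is continuous and increasing in $k$. Its fixed points are the zeros of
\[
g_t(z):=\pi_t(z,z)=\int u\,d\nu_{t,z}-\rho^t(z).
\]
Let $\underline z_t$ and $\bar z_t$ be the smallest and largest zeros. Since investments are complements, iterated strict dominance iterates the best reply from $k=-\infty$ and from $k=\infty$. These iterations converge monotonically to $\underline z_t$ and $\bar z_t$, as in \citet{ms2003}. This proves the claims for fixed $t$.

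Suppose $\bar z_t\to p$ along a subsequence. Then $u(p)=\lim\rho^t(\bar z_t)\leq\bar\rho(p)$, by Lemmas \ref{signals}(d) and \ref{ranks}. Conversely, suppose $u(p)<\bar\rho(p)$, and choose $\xi$ with $u(p)<\rho_p(\xi)$. Then $g_t(p+r\xi)<0$ for large $t$. Since $g_t>0$ on $[\bar x,\infty)$, we get $\bar z_t>p+r\xi$. Therefore
\begin{equation}\label{eq:cutoffs}
\sup\{p:u(p)<\bar\rho(p)\}\leq\liminf_t\bar z_t\leq\limsup_t\bar z_t\leq\sup\{p:u(p)\leq\bar\rho(p)\}.
\end{equation}
The first set contains every $p\in X$ below $x^\circ$. Under the proviso in (b), the two sets differ at most by $x^\circ$, so their suprema agree. The argument for $\underline z_t$ is symmetric.

\medskip
\noindent\textit{Part (c).} If every interior point is flat, the proviso in (b) holds for every admissible $u$, and both cutoffs converge to $x^\circ$. Otherwise, by (a) and symmetry, we may assume that some interior $p$ has $\bar\rho(p)>1/2$. Choose an admissible $u$ with $1/2<u(p)<\bar\rho(p)$. Then \eqref{eq:cutoffs} and its counterpart for $\underline z_t$ give $\liminf_t\bar z_t\geq p>x^\circ\geq\limsup_t\underline z_t$. \qed

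\end{document}
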